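\documentclass[10pt, twocolumn, twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\Hhat{\widehat{H}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\alt}[2]{[#1\,{:}\,#2]}

\begin{document}

\title{Optimally Weighted Fusion from \\ Equally Weighted Public Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether social learning can take the place of unequal vote weights in distributed detection, and we show that it can do so exactly.
An odd number of agents, each holding a binary opinion, vote once, publicly and in sequence, and the simple majority wins.
If they vote in decreasing order of weight, they can reproduce any weighted threshold function of their opinions, on every input and with no other communication.
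Public majority voting therefore matches the best parallel detection system with an unconstrained fusion center, for any conditionally independent signals, prior, and costs.
With binary signals it attains the centralized optimum.
We also determine every fusion threshold and ordering that can reproduce all weighted rules consistent with a given ranking of the agents.
The threshold must be simple majority, and for $N \geq 5$ agents exactly $3(N{-}1)2^{(N-3)/2}$ orderings qualify.
The strategies sometimes call for an agent to vote against her opinion.
If this is forbidden, heterogeneous teams with binary signals lose a factor exponential in $N$ in Bayes risk, under every ordering.
\end{abstract}

\section{Introduction}

Consider five engineers who must decide whether to certify a bridge.
Each inspects it and forms an opinion, favorable (1) or unfavorable (0).
They are not equally reliable, and the best use of their opinions is to give them weights $3,2,2,1,1$ and to certify when the favorable weight is at least $7$.
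Their bylaws, however, give each engineer one vote and let the majority decide.

No secret ballot under these bylaws gives the weighted outcome, but a roll call does.
Let the two senior engineers, Ada and Bea, vote first, as follows.
\begin{center}
\begin{tabular}{ccl}
\hline
Their opinions & Their votes & The team should certify \\
\hline
$1,1$ & $0,1$ & if $x_3 = 1$ or $x_4 = x_5 = 1$ \\
$1,0$ & $0,0$ & if $x_3 = x_4 = x_5 = 1$ \\
$0,1$ & $1,0$ & never \\
$0,0$ & $1,1$ & never \\
\hline
\end{tabular}
\end{center}
The other three engineers, with opinions $x_3,x_4,x_5$, can tell from the votes which row applies.
In the last two rows they all vote 0.
In the second they vote their opinions.
In the first, the third engineer votes her opinion, and the last two follow her if she voted 1 and vote their own opinions otherwise.
The majority agrees with the weighted rule in all 32 cases.
Notice that Ada always votes against her opinion.

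A public vote carries a message, but it also moves the count, and the count may be settled before the useful messages have been sent.
One might therefore expect the example to depend on the small size of the team or on the particular weights.
We show that it depends on neither.

\subsection{Relations to Previous Work}

Our model is that of Rhim and Goyal~\cite{RG}, who compare public and secret voting under a fixed $L$-out-of-$N$ rule.
They find numerically that public voting helps agents of unequal quality, and they attribute the gain to an implicit reweighting of the votes.
We ask which weightings can be obtained in this way.
In~\cite{RG} an agent votes 1 when her signal exceeds a threshold.
We also allow the opposite orientation, so our results do not conflict with theirs.

The optimal weights for independent binary opinions were found by Nitzan and Paroush~\cite{NP} and by Chair and Varshney~\cite{CV}.
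Under secret voting the best $L$ depends on the prior, costs, and signals~\cite{AB}.
Gerardi and Yariv~\cite{GY} show that communication before the vote makes the non-unanimous rules equivalent.
Our agents communicate only through votes that count.

The closest results concern sequential juries.
Dekel and Piccione~\cite[p.~48]{DP} state in their concluding remarks that, with common values and binary signals ordered in the sense of Blackwell, it is best for the better informed to vote earlier.
To our knowledge, the idea that nonmonotone strategies can help in a sequential vote also goes back to that paper.
Alpern and Chen~\cite[Prop.~1]{AC} consider three jurors with binary symmetric signals and equal priors, each voting for the state she finds more likely.
They show that the full-information verdict is always reached when the ablest juror votes second.
We obtain the full-information verdict for every odd $N$, all priors and costs, and binary signals that need not be Blackwell comparable.
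We also identify all orderings that guarantee it.

In combinatorial terms, we embed a decision tree of any regular Boolean function~\cite{Muroga} into that of majority on the same number of variables.
Binomial bounds on the size of branching trees are known for the knapsack problem~\cite{KP}, but a size bound does not supply an embedding.

\subsection{Outline}

Section~\ref{sec:Problem} sets out the model.
Section~\ref{sec:Main} constructs the strategies and applies them to detection.
Section~\ref{sec:Converse} rules out all other fusion thresholds and orderings.
Section~\ref{sec:Monotone} bounds the loss from forbidding reversed votes, and Section~\ref{sec:Conclusion} concludes.

\section{Problem Statement}
\label{sec:Problem}

Agents $1,\ldots,N$ are numbered in the order in which they vote.
Agent $n$ observes a private signal $Y_n$ about $H \in \{0,1\}$.
Her vote $\Hhat_n \in \{0,1\}$ is a function of $Y_n$ and, in \emph{public voting}, of all earlier votes.
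In \emph{secret voting} it is a function of $Y_n$ alone.
The team decision is $\Hhat = 1$ if and only if $\sum_n \Hhat_n \geq L$, and the agents minimize the common Bayes risk
\[
 R = c_{10}\,\P\{\Hhat = 1, H = 0\} + c_{01}\,\P\{\Hhat = 0, H = 1\}.
\]
Randomization cannot lower this risk, so we take strategies to be deterministic.
For odd $N$, the \textsc{majority} rule is $L = (N{+}1)/2$.

Suppose that each agent reduces her signal to an \emph{opinion} $x_n \in \{0,1\}$ and votes on the basis of this opinion and the earlier votes.
After any given history she is then \emph{direct} (votes $x_n$), \emph{reversed} (votes $1-x_n$), or \emph{constant}.
The strategy \emph{implements} $f:\{0,1\}^N \to \{0,1\}$ if $\Hhat = f(x)$ for all $x$.
Fixing the opinions of the first few agents leaves a \emph{residual} function of the other opinions.
Two facts follow directly from the definitions.
\begin{itemize}
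\item The opinion vectors that produce a given initial sequence of votes form a product set.
\item If the residual depends on the next agent's opinion, then she is not constant.
\end{itemize}

A \emph{ranking} orders the agents from strongest to weakest; it need not be the voting order.
A nondecreasing function $f$ is \emph{regular} if moving a 1 from an agent to a stronger agent who holds 0 never lowers $f$.
A \emph{weighted rule} is
\begin{equation}
 f(x) = \mathbf{1}\Bigl\{\textstyle\sum_n w_n x_n > \theta\Bigr\}, \qquad w_n \geq 0.
 \label{eq:weighted}
\end{equation}
It \emph{agrees} with the ranking if stronger agents have weights at least as large, and it is then regular.
Regularity is inherited by residuals, and it is preserved when 0 and 1 are exchanged in both inputs and output.

A set of agents \emph{forces} $h$ if $f = h$ whenever all its members hold opinion $h$.
A set $B$ \emph{dominates} $A$ if the members of $A$ can be matched to distinct members of $B$ who are at least as strong.
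For regular $f$:
\begin{itemize}
\item If $A$ does not force $h$, its complement forces $1-h$.
\item If $A$ forces $h$ and $B$ dominates $A$, then $B$ forces $h$.
\end{itemize}

Finally, the \emph{margin} $d$ is the number of 1 votes cast so far minus the number of 0 votes.
Let $g$ be a function of the opinions of $n$ remaining agents, with $n+d$ odd.
The position $(g,d)$ is \emph{solvable} if these agents have a strategy that makes the final margin positive exactly when $g = 1$.

\section{Weighted Fusion by Equal Votes}
\label{sec:Main}

\subsection{Three Agents}

We begin with the smallest case, where ordering plays no role.

\begin{lemma}
\label{lem:three}
If $g$ is a nondecreasing function of three opinions, then $(g,0)$ is solvable in any voting order.
\end{lemma}

\begin{IEEEproof}
With two agents left and margin $+1$, the decision is the \textsc{or} of their votes.
Every nondecreasing function of their opinions other than \textsc{and} is then solvable.
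Likewise, at margin $-1$ every one other than \textsc{or} is solvable.

Let $g_1 \geq g_0$ be the residuals after the first opinion.
The first agent can be direct unless $g_1$ is \textsc{and} or $g_0$ is \textsc{or}.
If $g_1$ is \textsc{and}, then $g_0$ is either identically 0 or \textsc{and}.
She is reversed in the first case and votes 0 in the second.
The case where $g_0$ is \textsc{or} is symmetric.
\end{IEEEproof}

\subsection{Any Number of Agents}

Split a voting order of odd length $n \geq 3$ into consecutive blocks of sizes $2,\ldots,2,3$.
Call the order \emph{tiered} if every agent is stronger than all agents in later blocks.
For odd $n \geq 5$, call the order \emph{admissible} if
\begin{itemize}
\item the first agent is not the weakest of all,
\item the second agent is stronger than all who follow her, and
\item the order of the last $n-2$ agents is tiered.
\end{itemize}
Decreasing order of strength is tiered, and tiered orders with $n \geq 5$ are admissible.

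The agents will keep the margin from growing large unless the residual is correspondingly close to being settled.
To measure this, give the $n$ remaining agents ranks $1,\ldots,n$, with rank 1 the strongest.
Let $\alt{i}{j}$ be the set of agents with ranks $i, i+2, \ldots, j$, which is empty if $i>j$.
For odd $n$ and even $d$, call $(g,d)$ \emph{safe} if $d = 0$ or if, with $h$ the alternative that leads the count, one of the following holds:
\begin{align}
 &\alt{|d|}{n-1} \text{ forces } h; \tag{S1}\\
 &|d| \leq n-1 \text{ and } \alt{|d|}{n-3} \text{ forces } 1-h. \tag{S2}
\end{align}

\begin{lemma}
\label{lem:safe}
Let $g$ be regular on an odd number $n \geq 3$ of agents.
In a tiered order, every safe position $(g,d)$ is solvable.
In an admissible order, $(g,0)$ is solvable.
\end{lemma}

\begin{IEEEproof}
By symmetry, let $d \geq 0$.
If (S1) holds with $d \geq n+1$, then $g \equiv 1$ and the count is already won.
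If (S2) holds with $d = n-1$, then $g \equiv 0$, and $n$ votes for 0 give final margin $-1$.
We treat the other cases by induction on $n$.

For $n = 3$, Lemma~\ref{lem:three} covers $d = 0$.
There remains (S1) with $d = 2$.
Each of the two strongest agents then forces 1 alone, so $g$ is constant or is the \textsc{or} of two or three opinions.
At margin 2 the decision is the \textsc{or} of the three votes, so the position is solvable.

Let $n \geq 5$.
We prescribe the next two votes so that they reveal both opinions and leave a safe position.
The last $n-2$ agents are tiered, so the induction hypothesis then applies.
In Cases 1 and 2 the next two agents have ranks 1 and 2, in either order, and all other ranks drop by 2 once they have voted.

\emph{Case 1: (S1) holds and $2 \leq d \leq n-1$.}
Both agents are direct.
If $k$ of them hold 1, the new margin is $d' = d+2k-2$.
These $k$ agents together with $\alt{d+2k}{n-1}$ dominate $\alt{d}{n-1}$ and so force 1.
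In the new ranks, $\alt{d'}{n-3}$ therefore forces 1 for the residual.
Either $d' = 0$ or (S1) holds.

\emph{Case 2: (S2) holds and $2 \leq d \leq n-3$.}
Both agents are reversed.
If $k$ of them hold 0, the new margin is $d' = d+2k-2$.
As in Case~1, $\alt{d'}{n-5}$ in the new ranks forces 0.
The new position is safe if $d' \leq n-3$, which fails only when $d = n-3$ and $k = 2$.

We avoid this exception by one modification.
When $d = n-3$, the agent of rank $n-3 \geq 2$ forces 0 alone, and hence so does the first of our two agents.
If her vote reveals opinion 0, the residual is identically 0 and the margin is $n-2$.
All $n-1$ remaining agents then vote 0.

\emph{Case 3: $d = 0$ and the order is admissible.}
Call the first two agents $a$ and $b$, and rank the others $3,\ldots,n$.
Thus $b$ is stronger than rank 3, and $a$ is stronger than rank $n$.
Let $A = \{a,b\} \cup \alt{4}{n-1}$, whose complement is $\alt{3}{n}$.

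If $A$ forces both 0 and 1, both agents are direct.
Disagreement leaves a tie.
Agreement on $h$ gives $h$ a lead of 2, with (S1) satisfied.

Otherwise, by symmetry, assume that $A$ does not force 1, so that $\alt{3}{n}$ forces 0.
Agent $a$ is reversed.
Agent $b$ is direct if $x_a = 1$ and reversed if $x_a = 0$.
(This is the table in the Introduction.)
If $x_b = 1$, the votes tie.
If $(x_a,x_b) = (1,0)$, the margin is $-2$, and (S1) holds because $\{b\} \cup \alt{4}{n-1}$ dominates $\alt{3}{n}$.
If $(x_a,x_b) = (0,0)$, the margin is $+2$.
Now $\{b\} \cup \alt{4}{n-3} \cup \{a\}$ dominates $\alt{3}{n}$, with $a$ matched to rank $n$.
Since $2 \leq n-3$, (S2) holds.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
For odd $N$, public voting under the \textsc{majority} rule implements every regular function, in any admissible order if $N \geq 5$ and in any order if $N \leq 3$.
In particular, it implements every weighted rule when the agents vote in decreasing order of weight.

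For even $N$ and decreasing order of strength, every regular function is implemented with $L = N/2$ or with $L = N/2+1$.
\end{theorem}

\begin{IEEEproof}
The cases $N \leq 2$ are immediate, and Lemmas~\ref{lem:three} and~\ref{lem:safe} cover odd $N \geq 3$.

Let $N \geq 4$ be even.
If $\alt{1}{N-1}$ does not force 1, then $\alt{2}{N}$ forces 0, and hence so does $\alt{1}{N-1}$.
Thus $\alt{1}{N-1}$ forces some value $h$.
Choose $L$ so that ties go to $h$, which amounts to giving $h$ an initial lead of 1.
A direct first vote leaves either a tie or a lead of 2 satisfying (S1).
Lemma~\ref{lem:safe} applies to the remaining agents.
\end{IEEEproof}

The strategy requires no optimization.
Following it through an entire vote takes $O(N)$ evaluations of the target function.

\subsection{Consequences for Detection}

\begin{corollary}
\label{cor:CV}
Let $N$ be odd and let the signals be conditionally independent given $H$.
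Take any one-bit local quantizers and any fusion function of their outputs.
In a suitable order, public voting under the \textsc{majority} rule achieves a Bayes risk no larger than that of this parallel system.
If the signals are binary, it achieves the centralized minimum risk.
\end{corollary}

\begin{IEEEproof}
Use the quantizer outputs as opinions.
Label them so that their false-alarm and miss probabilities satisfy $\alpha_n + \beta_n \leq 1$.
When all these probabilities are positive, the log-likelihood ratio of $x$ is affine in $x$, with coefficients
\[
 w_n = \log \frac{(1-\alpha_n)(1-\beta_n)}{\alpha_n \beta_n} \geq 0 .
\]
Thus a rule of the form~\eqref{eq:weighted} is an optimal fusion function~\cite{CV}.
The same holds in degenerate cases by a limit, since the risk is continuous in $(\alpha_n,\beta_n)$ and there are finitely many fusion functions.
Apply Theorem~\ref{thm:main}.
Binary signals can serve as opinions without loss of information.
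\end{IEEEproof}

The gain over secret voting with equal weights can be as large as possible.
Take equal priors and unit costs.
Let agent $n$ have a binary symmetric signal that is correct with probability $\frac12+\delta_n$, where $\delta_n = \frac14 n^{-1/2}(\log N)^{-1/4}$ and $N \geq 3$.
By Corollary~\ref{cor:CV} and the Bhattacharyya bound, public voting achieves
\[
 R \leq \tfrac12 \textstyle\prod_n \sqrt{1-4\delta_n^2} \leq \tfrac12 e^{-\sqrt{\log N}/8} \to 0 .
\]
Now suppose that $m$ agents are not constant in a secret vote.
Each of their votes is 1 with probability in $[\frac14,\frac34]$, so each of these agents is pivotal with probability $O(m^{-1/2})$.
Switch their signal laws from $H = 0$ to $H = 1$, one at a time.
Any $m$ of the $\delta_n$ sum to at most $\frac12\sqrt{m}\,(\log N)^{-1/4}$, so $\P\{\Hhat = 1\}$ changes by $O((\log N)^{-1/4})$ in total.
The best secret-voting risk therefore tends to $\frac12$, even when $L$ is optimized.

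The next consequence needs neither independence nor control of the order.

\begin{corollary}
\label{cor:quota}
Let $N$ be odd.
For any joint law of the signals, any prior and costs, and any fixed order, \textsc{majority} is optimal among all $L$-out-of-$N$ rules under public voting.
\end{corollary}

\begin{IEEEproof}
Fix $L$ and a public strategy for that rule.
The $L$-out-of-$N$ function is regular for every ranking, so Theorem~\ref{thm:main} implements it under \textsc{majority} in the given order.
Run this implementation, taking as agent $n$'s opinion the vote she would have cast in the original strategy.

To compute it she needs the earlier opinions.
A nonconstant residual of the $L$-out-of-$N$ function depends on every remaining variable.
Hence all opinions can be decoded from the votes, up to and including the one that settles the function.
Agents who act after that point use opinion 0.
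The team decision equals the original one for every realization of the signals.
\end{IEEEproof}

\section{Other Fusion Rules and Orderings}
\label{sec:Converse}

We now show that Theorem~\ref{thm:main} cannot be extended.
The difficult targets are those that differ from a simple count only in how they break ties.

Write opinions as signs $s_i = 2x_i-1$.
For even $n \geq 4$, call a weighted rule $g$ on $n$ agents a \emph{tie-breaking rule} if
\begin{itemize}
\item $g = 1$ when $\sum_i s_i > 0$ and $g = 0$ when $\sum_i s_i < 0$, and
\item for each of the first $n-2$ agents, some later agent has weight no larger than hers.
\end{itemize}
A \emph{high path} is a sequence $(s_1,\ldots,s_{n-3})$ with nonnegative partial sums and total 1.
A \emph{low path} is the negative of a high path.
Each such path has three \emph{balanced completions}, meaning extensions to length $n$ with sum 0.

\begin{lemma}
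\label{lem:rigid}
Let $g$ be a tie-breaking rule and let $(g,d_0)$ be solvable.
Then $d_0 = \pm 1$.
If $d_0 = 1$, every high path has at most one balanced completion with $g = 0$.
If $d_0 = -1$, every low path has at most one balanced completion with $g = 1$.
\end{lemma}

\begin{IEEEproof}
Fix a solving strategy.
For a prefix of opinions, let $\sigma$ be its sum, $r$ the number of agents left, and $d$ the resulting margin.
Then $r-\sigma$ is even and $d-\sigma$ is odd.
Call the prefix \emph{open} if $|\sigma| \leq r-2$.
The residual at an open prefix is not constant.

At an open prefix with $r \geq 3$, the next agent $i$ is not constant.
To see this, take a later agent $j$ of no larger weight and a balanced completion with $(s_i,s_j) = (+,-)$.
Exchanging these two signs cannot raise $g$.
So either $g = 1$ before the exchange or $g = 0$ after it.
At the corresponding vector, changing $s_i$ alone changes $g$.

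\emph{Step 1: $|d| \leq |\sigma|+1$ at every open prefix.}
Suppose that $|d|-|\sigma| \geq 3$.
While $r \geq 3$, append the opinion that reduces $|\sigma|$ if $\sigma \neq 0$, and the opinion that increases $|d|$ if $\sigma = 0$.
The prefix stays open, and $|d|-|\sigma|$ never falls.
At $r = 2$ we have $|d| \geq 3$, so the count is settled although the residual is not constant.
This is a contradiction.

In particular $d_0 = \pm1$, and by symmetry we take $d_0 = 1$.
Step~1 also has the following consequence.
\begin{itemize}
\item[$(\dagger)$] At an open prefix with $\sigma \neq 0$ and $|d| = |\sigma|+1$, the opinion that reduces $|\sigma|$ must reduce $|d|$. The other opinion therefore increases both.
\end{itemize}

\emph{Step 2: if $\sigma = 0$, $d = 1$, and $r \geq 4$, the next agent is direct.}
Otherwise she is reversed, and her opinion $-$ gives $\sigma = -1$ and $d = 2$.
Append further signs $-$, if needed, until $\sigma = -(r-2)$.
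At that point $r \geq 3$, and $d = r-1$ by $(\dagger)$.
The decision is now 0 exactly when all remaining votes are 0, so the zero set of the residual is a product set.
This set contains every vector with at least two signs $-$, so it must be the whole cube.
But it excludes $(+,\ldots,+)$, a contradiction.

\emph{Step 3.}
All prefixes of a high path are open.
By Step~2 and $(\dagger)$, we have $d = \sigma+1$ along the path.
At its end $r = 3$ and $d = 2$, so the zero set of the residual is again a product set.
If it contained two of $(+,-,-)$, $(-,+,-)$, and $(-,-,+)$, it would contain a vector with two signs $+$.
There the total sum is 2 and $g = 1$, a contradiction.
\end{IEEEproof}

\begin{theorem}
\label{thm:converse}
Let $N \geq 5$ be odd, and fix a ranking, a voting order, and $L$.
The following are equivalent.
\begin{enumerate}
\item Every regular function can be implemented.
\item Every weighted rule with positive weights that agrees with the ranking can be implemented.
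\item $L = (N{+}1)/2$ and the order is admissible.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, it remains to derive 3) from 2).

\emph{The threshold.}
Implement the majority of the opinions, and stop each vote sequence as soon as the count is settled.
There are $\binom{N}{L}$ possible stopped sequences with decision 1 and $\binom{N}{L-1}$ with decision 0.
Two distinct opinion vectors with exactly $(N{+}1)/2$ ones cannot give the same stopped sequence.
If they did, their coordinatewise minimum would give it too, and its majority is 0.
The same holds for vectors with exactly $(N{-}1)/2$ ones, using the maximum.
So both $\binom{N}{L}$ and $\binom{N}{L-1}$ are largest binomial coefficients, and $L = (N{+}1)/2$.

\emph{Test functions.}
Fix an even $k \leq N-3$, and renumber Agents $k,\ldots,N$ as positions $1,\ldots,n$.
Here $n \geq 4$ is even.
Let $U$ consist of the strongest one or the strongest three of these agents, and suppose that $U$ contains at most one of the last three positions.
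For $0<\varepsilon<1/N$,
\[
 g_U = \mathbf{1}\Bigl\{\textstyle\sum_i s_i + \varepsilon \sum_{i \in U} s_i > 0\Bigr\}
\]
is a tie-breaking rule.
It is a residual of a rule as in 2): give the earlier agents positive weights consistent with the ranking, fix their opinions, and shift the threshold.
Hence $g_U$ is solvable at some margin.
Since $g_U(-s) = 1-g_U(s)$, both cases of Lemma~\ref{lem:rigid} give the same conclusion:
\begin{itemize}
\item[$(\ddagger)$] No high path has two balanced completions with $\sum_{i \in U} s_i < 0$.
\end{itemize}
Put $j = (n-4)/2$ and consider the high paths
\begin{align*}
 P_1 &= ({+}{-})^j{+}, \qquad P_2 = {+}({+}{-})^j, \\
 P_3 &= {+}{+}{-}{-}({+}{-})^{j-2}{+} \quad (n \geq 8).
\end{align*}

\emph{Position 1 is the strongest of the $n$.}
Otherwise let $m \geq 2$ be the strongest, and take $U = \{m\}$.
If $m \leq n-3$, then $s_m = -$ on $P_1$ or on $P_2$.
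If $m > n-3$, then $s_m = -$ in two balanced completions of any high path.
Both cases contradict $(\ddagger)$.

\emph{If $n \geq 6$, position 2 is stronger than positions $4,\ldots,n$.}
By the previous claim for $k$ and $k+2$, positions 1 and 3 are each stronger than everyone after them.
Let $m$ be the strongest of positions $4,\ldots,n$.
If $m$ is stronger than position 2, then $U = \{1,3,m\}$ consists of the three strongest.
Use $P_3$ if $m$ is even and at most $n-3$, and use $P_2$ otherwise.
At least two balanced completions have $s_3 = s_m = -$, contradicting $(\ddagger)$.

Applied to all even $k \leq N-3$, these two claims show that Agent~2 is stronger than all who follow her and that Agents $3,\ldots,N$ are tiered.

\emph{Agent 1 is not the weakest.}
Suppose that she is, and put $n = N-1$.
Give her weight $\varepsilon$, the strongest $n/2$ agents weight $1+\varepsilon$, and the rest weight 1.
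Take $\theta = (n+\varepsilon)/2$ in~\eqref{eq:weighted}.
At least two of the last three agents have weight 1, so both residuals after Agent~1 are tie-breaking rules.
One equals 1 on every balanced vector, and the other on all but one.
They differ, so Agent~1 is not constant, and one of them must be solvable at margin $-1$.
This contradicts Lemma~\ref{lem:rigid}.
\end{IEEEproof}

An admissible order is determined by the choice of Agent~1 and the orders within the $(N{-}5)/2$ pairs and the final triple.
There are thus $3(N{-}1)2^{(N-3)/2}$ of them.

Theorem~\ref{thm:converse} is also a statement about risk.
A rule as in 2) can be written with distinct weights and with no input exactly at the threshold.
It is then the unique Bayes rule, under a suitable prior, for binary symmetric signals whose log-odds of being correct are those weights.
Hence any other choice of $L$ and order is strictly suboptimal for some team with the given ranking.

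\section{Voting Without Reversals}
\label{sec:Monotone}

For binary signals, call a strategy \emph{monotone} if every agent is direct or constant after every history.
These are the threshold strategies of~\cite{RG}.
A monotone team can correct the count only by casting constant votes, and each such vote discards a signal.
We show that this lowers the error exponent.

Take equal priors and unit costs.
Let the signals $S_n \in \{-1,1\}$ be conditionally independent, with
\[
 \P\{S_n = s \mid H = h\} = \frac{e^{(2h-1)u_n s}}{2\cosh u_n}.
\]
Let $R^*$ be the centralized minimum risk, which for odd $N$ is attained by public majority voting.

\begin{theorem}
\label{thm:monotone}
Suppose that $0 < a \leq u_n \leq b$ for all $n$ and that the empirical variance of $u_1,\ldots,u_N$ is at least $v>0$.
There are $\eta>0$ and $C<\infty$, depending only on $a$, $b$, and $v$, such that every monotone public strategy, for every order and every $L$, has
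\[
 R \geq e^{\eta N - C\sqrt{N}}\, R^* .
\]
\end{theorem}

\begin{IEEEproof}
Let $F = 2\Hhat-1$, and let $T$ be the final margin.
By symmetry assume that $L \geq (N{+}1)/2$, so that $F = 1$ implies $T>0$.
Let $\E_0$ denote expectation under independent uniform signs.
With $Z = \sum_n u_n S_n$ and $K = \prod_n (\cosh u_n)^{-1}$,
\[
 R = \tfrac{K}{2}\,\E_0 e^{-FZ}, \qquad R^* = \tfrac{K}{2}\,\E_0 e^{-|Z|} \leq \tfrac{K}{2}.
\]
Let $I_n$ indicate that agent $n$ is constant, which is determined by the earlier votes.
Put $M = \sum_n I_n$, $Z' = \sum_n (1-I_n)u_n S_n$, and $\kappa = \log\cosh a$.
The votes determine $F$, $M$, and $Z'$.
Given the votes, the discarded signs are still independent and uniform.
Averaging over them gives
\begin{equation}
 R/R^* \geq \E_0 e^{G}, \qquad G = -FZ' + \kappa M .
 \label{eq:G}
\end{equation}

We now tilt the signs so that their count drifts down while their weighted sum drifts up.
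Let $\bar u$ and $V \geq v$ be the empirical mean and variance of the $u_n$, and define
\[
 \mu_n = -1 + (\bar u + \kappa/8)(u_n-\bar u)/V .
\]
Then $\sum_n \mu_n = -N$ and $\sum_n u_n\mu_n = \kappa N/8$.
Also $|\mu_n| \leq B$, where $B = 1+(b+\kappa/8)b/v$.
Set
\[
 t = \min\{\kappa/(2bB),\ \kappa/(16B^2)\}.
\]
Since $\kappa \leq b$, we have $|t\mu_n| \leq \frac12$.
Let $Q$ make the $S_n$ independent with means $t\mu_n$.
Its Kullback--Leibler divergence $D$ from the uniform law satisfies $D \leq \sum_n t^2\mu_n^2 \leq \kappa tN/16$.

Under $Q$, the sums
\begin{align*}
 W_1 &= \textstyle\sum_n (1-I_n)(S_n - t\mu_n), \\
 W_2 &= \textstyle\sum_n (1-I_n)u_n(S_n - t\mu_n)
\end{align*}
have martingale-difference terms.
Thus $\E_Q|W_1| \leq \sqrt N$ and $\E_Q|W_2| \leq b\sqrt N$.
Moreover,
\begin{align*}
 T &\leq -tN + 2M + |W_1|, \\
 |Z' - \kappa tN/8| &\leq \kappa M/2 + |W_2| .
\end{align*}
If $F = -1$, the second inequality gives $G \geq \kappa tN/8 - |W_2|$.
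If $F = 1$, the first gives $M \geq (tN-|W_1|)/2$, and so
\[
 G \geq -\frac{\kappa tN}{8} + \frac{\kappa M}{2} - |W_2|
   \geq \frac{\kappa tN}{8} - \frac{\kappa |W_1|}{4} - |W_2| .
\]
The last bound therefore holds in both cases.
By Jensen's inequality,
\[
 \log \E_0 e^G \geq \E_Q G - D \geq \kappa tN/16 - (b+\kappa/4)\sqrt N .
\]
Together with~\eqref{eq:G}, this proves the theorem.
\end{IEEEproof}

\section{Conclusion}
\label{sec:Conclusion}

\subsection{Summary and Interpretation of Results}

A team that votes publicly under simple majority can carry out any weighted rule.
The voting order need only reflect the ranking of the agents.
The numerical weights, the prior, and the costs enter through the strategies alone.
Simple majority is the only threshold with this property.

The orderings that always work have a simple description.
Anyone but the weakest agent may open, and the strongest of the others goes second.
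The rest follow in decreasing strength, up to exchanges within successive pairs and among the last three.

Rhim and Goyal distinguish the effect of a vote on later agents' beliefs from its effect on the fusion rule they face.
A reversed vote conveys the same information as a direct one while moving the count the other way, so the team can control the two effects separately.
Theorem~\ref{thm:monotone} shows that this control is worth an exponential factor in risk.

\subsection{Limitations and Possible Extensions}

For signals that are not binary, our benchmark is the best parallel system with one-bit messages.
We do not claim to match a system that has both history-dependent quantizers and unconstrained fusion, and bounding that gap is a natural next problem.
Our results also do not identify the best order for a particular Gaussian team restricted to the threshold strategies of~\cite{RG}.

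Our strategies use the full voting history and assume that every vote is read correctly.
We do not know which weighted rules can be implemented when agents see only the running count, or when the votes they observe are noisy.

\end{document}
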